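# Typical convex sets and the containment property in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the containment property, which governs the stability of minimal points, holds for a typical closed bounded convex subset of a separable Banach space $Y$, in the sense of Baire category. It does so for every closed convex pointed cone with nonempty interior if and only if every sequence of asymptotically bounded variation in $Y^*$ converges weakly. The same condition characterizes typical upper Hausdorff semicontinuity of minimal points for all such cones, with or without interior. It holds in reflexive spaces, $c_0$ and $C[0,1]$. A separable Banach lattice satisfies it exactly when it has no complemented copy of $\ell^1$. When it fails, there is a cone with nonempty interior for which the sets with the containment property are dense but meagre.

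**Keywords:** vector optimization, containment property, stability, Baire category

## 1. Introduction

Bednarczuk (2002a,b) deduces Hölder calmness of minimal points from the containment property (CP) of the unperturbed set and from the growth of its rate of containment. These results are set in normed spaces, and the sets need not be compact. We ask how many closed bounded convex sets satisfy such hypotheses. The answer depends on the isomorphic structure of the space.

Conditions for the stability of a given set are found in Bednarczuk (2007) and Miglierina and Molho (2005). The category theorems known to us for whole sets of efficient points rest on compactness, usually through the theorem of Fort (1951); see Yu (1992), Xiang and Zhou (2006) and Zaslavski (2006). Rocca (2021) studies generic well-posedness in Banach spaces, a property of individual solutions. We make no compactness assumption and control all minimal points at once.

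In Theorem 3.1 we show that sets with a linear rate of containment are always dense. For cones with nonempty interior in dimension at least two, the power growth assumed in Bednarczuk (2002a) nevertheless holds only on a meagre family. The real question therefore concerns (CP) itself.

The main result, Theorem 6.2, characterizes the separable Banach spaces in which (CP) is typical for every cone with nonempty interior. The Radon–Nikodým property does not decide the matter: $c_0$ and $C[0,1]$ are such spaces, and $\ell^1$ is not. The positive half, Theorem 5.1, also covers cones with empty interior. For them we obtain (CP) up to a closure, and (CP) itself under the domination property. We do not treat nonseparable spaces.

Throughout, $Y$ is a real separable Banach space with closed unit ball $B$. A *cone* is a closed convex pointed cone $\mathcal K\ne\{0\}$, and it is *solid* if $\operatorname{int}\mathcal K\neq\emptyset$. We write $x\le y$ for $y-x\in\mathcal K$. For $C\subset Y$ put
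$$Min_C=\{y\in C\mid C\cap(y-\mathcal K)=\{y\}\},\qquad C(\varepsilon)=\{y\in C\mid d(y,Min_C)\ge\varepsilon\},$$
where $d(y,\emptyset)=+\infty$. We consider the following properties of $C$.

- **(CP)** For every $\varepsilon>0$ there is $\delta>0$ with $C(\varepsilon)+\delta B\subset Min_C+\mathcal K$.
- **($\overline{\rm CP}$)** The same holds with $\operatorname{cl}(Min_C+\mathcal K)$ on the right.
- **(DP)** $C\subset Min_C+\mathcal K$.

The *rate of containment* is
$$\delta_C(\varepsilon)=\inf_{y\in C(\varepsilon)}\ \sup\{r\ge0\mid y-z+rB\subset\mathcal K\text{ for some }z\in Min_C\}.$$

Let $\mathcal C$ be the complete metric space of nonempty closed bounded convex subsets of $Y$, with the Hausdorff distance $d_H$. Members with nonempty interior are called *bodies*. They form a dense set, and comparison of support functions shows that this set is open. A property holds for *typical* $C$ if it holds outside a meagre subset of $\mathcal C$.

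We call $Min$ *upper Hausdorff semicontinuous* at $C$ if, for every $\varepsilon>0$, we have $Min_D\subset Min_C+\varepsilon B$ for all $D\in\mathcal C$ close enough to $C$.

## 2. Containment property and the depth function

Let $\mathcal K^*$ be the dual cone, and put
$$\mathcal K_1^*=\{f\in\mathcal K^*\mid\|f\|\le1\},\qquad \Sigma=\{f\in\mathcal K^*\mid\|f\|=1\}.$$
Fix $f_+\in\mathcal K_1^*$ that is positive on $\mathcal K\setminus\{0\}$, for instance $\sum 2^{-n}\varphi_n$ with $(\varphi_n)$ weak\* dense in $\mathcal K_1^*$.

For $C\in\mathcal C$ define the *depth function* and its lower level sets by
$$\Delta_C(y)=\inf_{f\in\Sigma}\big(f(y)-\inf_Cf\big),\qquad W_s(C)=\{y\in C\mid\Delta_C(y)\le s\}.$$
Up to sign, $\Delta_C$ is the oriented distance of Hiriart-Urruty (1979) to $C+\mathcal K$. It is concave, nondecreasing with respect to $\mathcal K$, and nonnegative on $C+\mathcal K$. Moreover,
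$$|\Delta_C(y)-\Delta_D(z)|\le\|y-z\|+d_H(C,D).\tag{1}$$
If $y+rB\subset\operatorname{cl}(C+\mathcal K)$, then $\Delta_C(y)\ge r$. In particular, $\delta_C(\varepsilon)\le\Delta_C(y)$ for $y\in C(\varepsilon)$.

**Lemma 2.1.** *Let $C$ be a body.*

*(i) If $\Delta_C(y)>0$, then $y\in C+\mathcal K$ and $y\notin Min_C$.*

*(ii) For $y\in C+\mathcal K$ and $s>0$ there is $z\in W_s(C)$ with $z\le y$.*

*Proof.* A point outside the open convex set $\operatorname{int}C+\mathcal K$ is separated from it by some $f\in\Sigma$, and so has nonpositive depth. No point of that open set is minimal. This gives (i).

For (ii), fix $k\in\mathcal K$ with $\|k\|=1$ and start from $z_0\in C$ with $z_0\le y$. If $\Delta_C(z_n)>s$, then (1) and (i) give $z_{n+1}\in C$ with $z_{n+1}\le z_n-sk$. Each step lowers $f_+$ by at least $sf_+(k)$, so the process stops. ∎

**Proposition 2.1.** *For a body $C$ the following are equivalent:*

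*(i) for every $\varepsilon>0$ there is $s>0$ with $W_s(C)\subset Min_C+\varepsilon B$;*

*(ii) $(\overline{\rm CP})$ holds for $C$;*

*(iii) $Min$ is upper Hausdorff semicontinuous at $C$.*

*If $\mathcal K$ is solid or (DP) holds for $C$, they are equivalent to (CP).*

*Proof.* Assume (i). Lemma 2.1(ii) gives $C+\mathcal K\subset\operatorname{cl}(Min_C+\mathcal K)$. Also
$$C(2\varepsilon)+sB\subset\{\Delta_C>0\}\subset C+\mathcal K,$$
so (ii) holds. Under (DP) we get (CP). We also get (CP) for solid $\mathcal K$, since then every open subset of $\operatorname{cl}(Min_C+\mathcal K)$ lies in $Min_C+\mathcal K$. Conversely, (ii) gives $\Delta_C\ge\delta$ on $C(\varepsilon)$, and hence (i).

If $D$ is a body and $d_H(C,D)<s/2$, then $Min_D\subset W_0(D)\subset W_s(C)+(s/2)B$ by (1). Thus (i) implies (iii).

Finally, for $y\in W_s(C)$ there are $f\in\Sigma$ and $y'\in y+3sB$ with $f(y')<\inf_Cf$. The point $y'$ is the only minimizer of $f$ on $D=\operatorname{conv}(C\cup\{y'\})$, so $y'\in Min_D$. Since $d_H(C,D)\le3s$, (iii) implies (i). ∎

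To detect failure of containment, let $\mathcal O(\varepsilon,s)$ be the family of bodies $C$ for which there are $x\in C$ and $r>\varepsilon$ with
$$\Delta_C(x)<s,\qquad\inf\{\Delta_C(y)\mid y\in C,\ \|y-x\|\le r\}>0.$$
This family is open by (1). By Lemma 2.1(i), every $C\in\mathcal O(\varepsilon,s)$ satisfies
$$W_s(C)\not\subset Min_C+\varepsilon B\quad\text{and}\quad\delta_C(\varepsilon)<s.\tag{2}$$

## 3. Density of the linear rate of containment

We enlarge a body slightly and cut it along a level set of a strictly increasing function. The device is in the spirit of the dilating cones of Henig (1982).

**Proposition 3.1.** *Let $C$ be a body, $\eta>0$ and $P=\operatorname{cl}(C+4\eta B)$. Let $\psi:Y\to\mathbb R$ be continuous, concave and strictly increasing, with $|\psi-\Delta_P+3\eta|\le\eta$ on $P$. Put*
$$Q=\{y\in P\mid\psi(y)\ge0\},\quad Z=\{y\in P\mid\psi(y)=0\},\quad c=\eta/\operatorname{diam}P.$$
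*Then $C\subset Q\subset P$, $Min_Q=Z$, and*
$$y+c\,d(y,Z)B\subset Z+\mathcal K\qquad(y\in Q).\tag{3}$$
*Consequently, for $D\in\mathcal C$ and $y\in W_s(D)$,*
$$d(y,Z)\le s/c+(1+2/c)\,d_H(D,Q).\tag{4}$$

*Proof.* Since $\Delta_P=\Delta_C+4\eta$, we have $C\subset Q$.

Let $y\in Q$ and $\|b\|\le\eta$. Then $\Delta_P(y)\ge2\eta$, so $\Delta_P(y+b)>0$. Lemma 2.1 gives $z\in W_\eta(P)$ with $z\le y+b$, and $\psi(z)\le-\eta$. Hence some point $\zeta=y+t(z-y)$ with $0\le t<1$ lies in $Z$. It satisfies
$$\zeta\le y+tb,\qquad t\ge d(y,Z)/\operatorname{diam}P.$$

Taking $b=0$ gives $Q\subset Z+\mathcal K$. Together with strict monotonicity of $\psi$, this yields $Min_Q=Z$. It also shows that $Z+\mathcal K=Q+\mathcal K$ is convex. This set contains $y$ and $y+tb$, which proves (3). Thus $\Delta_Q\ge c\,d(\cdot,Z)$ on $Q$, and (4) follows from (1). ∎

**Theorem 3.1.** *(i) For any cone, every member of $\mathcal C$ is a limit of bodies $Q$ such that, for some $c=c(Q)>0$,*
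$$Q(\varepsilon)+c\varepsilon B\subset Min_Q+\mathcal K\qquad(\varepsilon>0).$$
*If $\mathcal K$ is solid, these bodies satisfy $\delta_Q(\varepsilon)\ge c'\varepsilon$ for some $c'>0$.*

*(ii) Let $\mathcal K$ be solid, let $\dim Y\ge2$, and let $\omega$ be any positive function on $(0,\infty)$. Then a typical $C$ satisfies $\delta_C(\varepsilon)<\omega(\varepsilon)$ for arbitrarily small values of $\varepsilon$.*

*Proof.* For (i), apply Proposition 3.1 with
$$\psi=\Delta_P-3\eta+\beta f_+,\qquad\beta=\eta/\sup_{y\in P}\|y\|.\tag{5}$$
If $e+B\subset\mathcal K$, then (3) in the direction $-e$ shows that $c'=c/\|e\|$ will do.

For (ii), it suffices by (2) to show that $\bigcup_{\varepsilon<\varepsilon_0}\mathcal O(\varepsilon,\omega(\varepsilon))$ is dense for every $\varepsilon_0>0$. Take a short nonzero vector $k\in\partial\mathcal K$, and $f\in\Sigma$ with $f(k)=0$. Given a body $C$, choose $b$ close to $C$ with $f(b)<\inf_Cf$, and put $C'=\operatorname{conv}(C\cup\{b\})$. As $b$ is the only minimizer of $f$ on $C'$, the number $r=d(b+k,C')/4$ is positive.

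For $0<t\le r/\|e\|$, put $x=b+k+te$ and $D=\operatorname{conv}(C'\cup\{x\})$. Then $\Delta_D(x)\le t\|e\|$. Let $y=\lambda x+(1-\lambda)z$ with $z\in C'$, $0\le\lambda\le1$ and $\|y-x\|\le r$. We have
$$2r\le d(y,C')\le\lambda\,d(x,C')\le5\lambda r.$$
Since $y\ge\lambda b+(1-\lambda)z+\lambda te$, it follows that $\Delta_D(y)\ge2t/5$. Now fix $\varepsilon<\min\{r,\varepsilon_0\}$ and take $t$ small. ∎

**Remark 3.1.** The choice $\omega(\varepsilon)=\exp(-1/\varepsilon)$ shows that, in the setting of (ii), the growth condition (A1) of Bednarczuk (2002a), with $V=Y$, holds on a dense but meagre family.

## 4. Sequences of asymptotically bounded variation

**Definition 4.1.** A sequence $(g_n)$ in $Y^*$ has *asymptotically bounded variation* (ABV) if there is a constant $A$ such that
$$\sum_{j=1}^{m-1}|g_{n_{j+1}}(y)-g_{n_j}(y)|\le A\|y\|\quad\text{whenever }y\in Y\text{ and }m\le n_1<\dots<n_m.\tag{6}$$

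Inequality (6) bounds the norms of signed sums of differences, so it extends to $y\in Y^{**}$. Hence an ABV sequence is weakly Cauchy. The model example without a weak limit is the summing basis of $c_0$. Sequences with that spreading model were studied by Haydon, Odell and Rosenthal (1991) and Farmaki (1994).

The next two lemmas use Ramsey's theorem in the manner of Brunel and Sucheston (1974). Lemma 4.2 was suggested by Schreier unconditionality (Odell, 1993). We write $\bar n=(n_1<\dots<n_m)$ and relabel subsequences without comment.

**Lemma 4.1.** *Let $(g_n)$ be bounded, let $\xi>0$, and let $w_{\bar n}\in B$ be given for every $m$-tuple $\bar n$. After passing to a subsequence, there are numbers $b_1,\dots,b_m,c_0,\dots,c_m$ such that, for all $\bar n$,*
$$|g_{n_j}(w_{\bar n})-b_j|\le\xi,\qquad|g_n(w_{\bar n})-c_j|\le\xi\quad(n_j<n<n_{j+1}).$$
*Here $n_0=0$ and $n_{m+1}=\infty$.*

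*Proof.* Divide a bounded interval containing all the values into finitely many pieces of length $\xi$. Colour an $m$-tuple by the pieces containing the numbers $g_{n_j}(w_{\bar n})$. Colour an $(m+1)$-tuple by the pieces containing the numbers $g_n(w_{\bar n})$, where $n$ is one of its entries and $\bar n$ consists of the others. Take an infinite set that is homogeneous for both colourings. ∎

Call $n$ a *$\sigma$-record* of $y$ if $g_n(y)>\sigma$ and $g_n(y)>g_k(y)$ for all $k>n$.

**Lemma 4.2.** *Let $(g_n)$ be weak\* null with $\|g_n\|\le2$, and suppose that all its ABV subsequences are weakly null. Let $R,\sigma>0$. There are a subsequence and an integer $N$ such that every $x\in RB$ is within $\sigma$ of a point having at most $N$ $\sigma$-records with respect to that subsequence.*

*Proof. Case 1: there is an ABV subsequence.* Pass to it. Put $\gamma=\sigma/R$ and fix $m\ge2A/\gamma$. Discard initial terms so that the bound in (6) holds for any $2m$ indices.

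Call an $m$-tuple *large* if some $w_{\bar n}\in B$ has $g_{n_j}(w_{\bar n})>\gamma$ for all $j$. By Ramsey's theorem, we may assume that all tuples are large or that none is. If none is, every $x\in RB$ already has fewer than $m$ records.

Suppose that all are large, and apply Lemma 4.1 with $\xi=\gamma/8$. For $\bar n=(2,4,\dots,2m)$, the variation bound gives $j$ with
$$g_{2j-1}(w_{\bar n})\ge g_{2j}(w_{\bar n})-A/m>\gamma/2.$$
Hence $c_{j-1}>3\gamma/8$. Keep $n_1,\dots,n_{j-1}$ fixed and let $n_j\to\infty$. The resulting vectors show that every convex combination of $\{g_n\mid n\ge2j-1\}$ has norm at least $\gamma/4$. By Mazur's theorem, this contradicts weak nullity.

*Case 2: there is no ABV subsequence.* Put $V=64R/\sigma$. There are $m$ and a subsequence in which every $m$-tuple admits $w_{\bar n}\in B$ with
$$\sum_{j<m}|g_{n_{j+1}}(w_{\bar n})-g_{n_j}(w_{\bar n})|>V.$$
Otherwise Ramsey's theorem and a diagonal argument would produce an ABV subsequence.

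Choose $N\ge m$ with $\tau=2R/N\le\sigma/2$, and apply Lemma 4.1 with $\xi=V/(64N)$. Put
$$s_j=\operatorname{diam}\{c_{j-1},b_j,c_j\},\qquad S=\sum_{j=1}^ms_j.$$
Since $|b_{j+1}-b_j|\le s_j+s_{j+1}$, we have $V<2S+2m\xi$. Thus $S\ge V/4$.

Let $k_1<\dots<k_m$ be multiples of $3$. Choosing $n_j=k_j-1$, $k_j$ or $k_j+1$ makes $g_{k_j}(w_{\bar n})$ equal, up to $\xi$, to $c_j$, $b_j$ or $c_{j-1}$, respectively. The approximate values at the other multiples of $3$ do not depend on this choice. Therefore, for any $J\subset\{1,\dots,m\}$, a difference of two vectors $w_{\bar n}$ gives a vector of norm at most $2$ whose values are, up to $2\xi$,

- $s_j$ at $k_j$, for $j\in J$;
- $0$ at every other multiple of $3$.

Our subsequence will be indexed by $I=\{3l\mid l\ge m\}$. Let $F\subset I$ with $1\le|F|\le N$. Extend $F$ by $m-1$ multiples of $3$ on each side. For each block of $m$ consecutive elements of this list, take the vector just described, with $J$ the set of positions occupied by $F$. There are at most $2N$ blocks, and each element of $F$ occupies each position exactly once. Adding the vectors and dividing by $S$ gives $w$ with
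$$\|w\|\le4N/S,\qquad|g_k(w)-1_F(k)|\le4N\xi/S\le1/4\quad(k\in I).$$
For $F=\emptyset$ take $w=0$.

Now let $x\in RB$. For $1\le l\le N$, let $q_l$ be the last $k\in I$ with $g_k(x)\ge l\tau$, if there is one. Let $F$ consist of these indices, and put $\tilde x=x+2\tau w$. Then $\|\tilde x-x\|\le16R/S\le\sigma$.

If $k\in I\setminus F$ and $g_k(\tilde x)>\sigma$, then $l\tau\le g_k(x)<(l+1)\tau$ for some $1\le l\le N$. Hence $q_l>k$ and
$$g_{q_l}(\tilde x)\ge l\tau+3\tau/2>g_k(\tilde x).$$
So all records of $\tilde x$ lie in $F$. ∎

We can now move any bounded sequence into a position where positive functionals separate its terms uniformly. This recalls the renormings of Schachermayer (1983). The successive selection of coordinates is reminiscent of the tilings of Preiss (2010).

**Proposition 4.1.** *Suppose that $\mathcal K_1^*$ contains a sequence with no norm convergent subsequence, all of whose ABV subsequences converge weakly. For every bounded sequence $(x_i)$ in $Y$ and every $\rho>0$, there are $x_i'\in x_i+\rho B$, $h_i\in\mathcal K_1^*$ and $\kappa>0$ such that*
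$$h_i(x_l')\ge h_l(x_l')+\kappa\qquad(i\ne l).\tag{7}$$

*Proof.* We may assume that the given sequence $(f_n)$ converges weak\* to $f_0\in\mathcal K_1^*$, and that $g_n=f_0-f_n$ is bounded away from zero in norm.

First we obtain biorthogonal vectors by a standard argument (cf. Johnson and Rosenthal, 1972). Choose a bounded sequence $(v_n)$ with $g_n(v_n)=1$. After passing to a subsequence, there are numbers $\gamma_k$ with
$$|g_k(v_n)|\le2^{-k-3}\quad(n<k),\qquad|g_k(v_n)-\gamma_k|\le2^{-k-3}\quad(n>k).$$
As an operator on $\ell^1$, the matrix $(g_{2k}(v_{2n}-v_{2n-1}))_{k,n}$ is within $1/2$ of the identity. Inverting it and relabelling the even terms, we obtain vectors $u_n$ with $g_k(u_n)=\delta_{kn}$ and $M=\sup\|u_n\|<\infty$.

Apply Lemma 4.2 with $R>\sup\|x_i\|$ and $\sigma=\rho/(2+2M)$. It gives points $\tilde x_i\in x_i+\sigma B$ with at most $N$ records. Put $m=N+1$ and choose $0<\omega\le\sigma/2$ with $3\omega m^2M\le\rho/2$.

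Fix $i$, let $n_1<\dots<n_r$ be the records of $\tilde x_i$, and put $n_0=0$. Since $g_n(\tilde x_i)\to0$, the index $n_j$ maximizes $g_n(\tilde x_i)$ over $n>n_{j-1}$ for $1\le j\le r$. Also $g_n(\tilde x_i)\le\sigma$ for $n>n_r$. Extend the list to $n_1<\dots<n_m$ in such a way that $|g_n(\tilde x_i)|\le\omega$ for all $n\ge n_{r+1}$, and that different $i$ receive different $n_m$.

The point $\hat x=\tilde x_i+\sigma u_{n_{r+1}}$ satisfies $g_{n_j}(\hat x)\ge g_n(\hat x)-2\omega$ for all $j\le m$ and $n>n_{j-1}$. Hence
$$x_i'=\hat x+3\omega\sum_{j=1}^m(m+1-j)u_{n_j}$$
satisfies $\|x_i'-x_i\|\le\rho$ and
$$g_{n_j}(x_i')\ge g_n(x_i')+\omega\qquad(n>n_{j-1},\ n\ne n_j).\tag{8}$$

Write $n_j(i)$ for the indices assigned to $i$. Choose $0<\theta\le1/2$ with $16(R+\rho)\theta\le\omega$, and put
$$h_i=f_0-\sum_{j=1}^m\theta^jg_{n_j(i)}.$$
This is a convex combination of $f_0$ and the $f_n$, so $h_i\in\mathcal K_1^*$. For $i\ne l$, let $j$ be the first position at which their lists differ. By (8),
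$$h_i(x_l')-h_l(x_l')\ge\theta^j\omega-4(R+\rho)\sum_{t>j}\theta^t\ge\theta^m\omega/2.\qquad∎$$

## 5. Cones for which containment is typical

In this section we assume that one of the following conditions holds.

- **(K1)** $\mathcal K_1^*$ is norm compact.
- **(K2)** $\mathcal K_1^*$ contains a sequence with no norm convergent subsequence, all of whose ABV subsequences converge weakly.

Call a body $E$ *$\varepsilon$-anchored* if there are $X\subset E$ and $s>0$ such that
$$W_s(E)\subset X+\varepsilon B,\qquad E\cap(\zeta+sB-\mathcal K)\subset\zeta+\varepsilon B\quad(\zeta\in X).\tag{9}$$
It is essential that one $s$ serves all $\zeta\in X$.

**Proposition 5.1.** *Under (K1) or (K2), the $\varepsilon$-anchored bodies are dense in $\mathcal C$ for every $\varepsilon>0$.*

*Proof.* Fix a body $C$ and $\eta>0$.

*Case (K1).* Since $\Sigma$ is compact, there is a finite set $F\subset C+3\eta B$ that meets $C$ and satisfies $\min_Ff\le\inf_Cf-2\eta$ for all $f\in\Sigma$. In the affine hull of $F$, choose a compact convex set $Q\supset F$ that is strictly convex relative to that hull and lies within $\eta$ of $\operatorname{conv}F$.

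We have $\Delta_Q\ge2\eta$ on $C$, so no $f\in\Sigma$ is constant on $Q$. Each point of the compact set $X=W_0(Q)$ is therefore the unique minimizer on $Q$ of some $f\in\Sigma$. In particular, it is minimal in $Q$.

Put $E=\operatorname{conv}(C\cup Q)$. Then $d_H(C,E)\le4\eta$ and $\Delta_E=\Delta_Q$. By concavity, $\Delta_E\ge2\eta t$ on $(1-t)Q+tC$. Thus every sequence in $E$ whose depths tend to zero has a subsequence converging to a point of $X$. This gives the first inclusion in (9) for small $s$.

If the second inclusion failed for every $s$, the same compactness would give $y,\zeta\in X$ with $y\le\zeta$ and $\|y-\zeta\|\ge\varepsilon$. This contradicts minimality of $\zeta$.

*Case (K2).* Translate so that $0\in C$. Put
$$P=\operatorname{cl}(C+4\eta B),\qquad R=\sup_{y\in P}\|y\|,\qquad\beta=\eta/(2R).$$
Let $0<\rho<\min\{1,\eta/16\}$. The constants in $O(\rho)$ below depend only on $R$ and $\eta$.

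Apply Proposition 4.1 to a dense sequence $(x_i)$ in $P$, and define
$$\psi_i=\Delta_P-3\eta+\beta(f_++h_i),\qquad\psi=\inf_i\psi_i.$$
These functions are concave, strictly increasing and $2$-Lipschitz, and $\psi(0)\ge\eta$. Proposition 3.1 applies to $\psi$ and gives sets $Q$ and $Z$.

Consider the indices $i$ with $d(x_i,Z)<\rho$. For them $|\psi(x_i')|\le4\rho$. With $u=8\rho/\eta\le1/2$, concavity along the ray through $x_i'$ gives
$$\psi((1-u)x_i')>0>\psi((1+u)x_i').$$
Choose $\zeta_i=\tau_ix_i'$ with $|\tau_i-1|\le u$ and $\psi(\zeta_i)=0$. Let $X$ be the set of these points, and put
$$E=\operatorname{cl}\operatorname{conv}\big(X\cup(1-\rho)Q\big).$$
Then $E$ is a body, $d_H(X,Z)=O(\rho)$ and $d_H(E,Q)=O(\rho)$. By (4), $W_\rho(E)\subset X+O(\rho)B$. Fix $\rho$ so small that $W_\rho(E)\subset X+\varepsilon B$ and $d_H(E,C)\le5\eta$.

By (7), $\psi_i(\zeta_i)=\psi(\zeta_i)=0$, and $\psi_i(\zeta_l)\ge\beta\kappa/2$ for $l\ne i$. On $(1-\rho)Q$ we have $\psi_i\ge\psi\ge\rho\eta$. With $\gamma=\min\{\beta\kappa/2,\rho\eta\}$, concavity gives
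$$\psi_i(y)\ge\gamma\|y-\zeta_i\|/\operatorname{diam}E\qquad(y\in E).$$
On the other hand, $\psi_i\le2s$ on $\zeta_i+sB-\mathcal K$. So (9) holds for small $s$. ∎

**Theorem 5.1.** *Assume (K1) or (K2). A typical $C\in\mathcal C$ has the following properties.*

*(i) $Min_C=W_0(C)$, and this set is nonempty and closed.*

*(ii) $(\overline{\rm CP})$ holds for $C$, and $Min$ is upper Hausdorff semicontinuous at $C$. If $\mathcal K$ is solid or $C$ has (DP), then (CP) holds for $C$.*

*(iii) $d_H(Min_D,Min_C)\to0$ as $D\to C$ through sets $D\in\mathcal C$ with $D\subset\operatorname{cl}(Min_D+\mathcal K)$.*

*Proof.* Take a body $Q$ constructed from (5). Suppose that $d_H(D,Q)<t$, $y\in W_0(D)$, $z\in D$ and $z\le y$. By (4), $\psi(y)\le Lt$, and also $\psi(z)\ge-Lt$, with $L$ depending only on the construction of $Q$. Hence
$$\beta f_+(y-z)\le\psi(y)-\psi(z)\le2Lt.$$
For every $n$, therefore, the inequality $f_+(y-z)\le1/n$ holds for all such pairs on a dense open family of bodies $D$. On the intersection of these families, $W_0(D)=Min_D$.

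Next let $E$ satisfy (9) with $s\le\varepsilon$. Let $C$ and $D$ be at distance less than $s/3$ from $E$, and let $y\in W_{s/3}(C)$. By (1) and (9), some $\zeta\in X$ satisfies $\|y-\zeta\|\le\varepsilon+s/3$. Take $z\in D$ with $\|z-\zeta\|<s/3$. Every point of $D\cap(z+(s/3)B-\mathcal K)$ is within $s/3$ of $E\cap(\zeta+sB-\mathcal K)$, and hence within $3\varepsilon$ of $y$.

By Proposition 5.1, a typical body $C$ thus has the following property. For every $\varepsilon>0$ there is $t=t(\varepsilon)\in(0,\varepsilon]$ such that, whenever $y\in W_t(C)$ and $d_H(C,D)<t$,
$$D\cap(z+tB-\mathcal K)\subset y+\varepsilon B\quad\text{for some }z\in D.\tag{10}$$

Apply (10) with $D=C$, together with Lemma 2.1(ii). Each point of $W_{t(\varepsilon)}(C)$ is then within $\varepsilon$ of $W_{t(\varepsilon/2)}(C)$. Iteration gives a Cauchy sequence with limit in $W_0(C)$. Therefore
$$\emptyset\ne W_{t(\varepsilon)}(C)\subset W_0(C)+2\varepsilon B=Min_C+2\varepsilon B.$$
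This proves (i), and Proposition 2.1 gives (ii).

Finally, if $D\subset\operatorname{cl}(Min_D+\mathcal K)$, the set on the left of (10) meets $Min_D$. Thus $Min_C\subset Min_D+\varepsilon B$ for $D$ near $C$. Together with (ii), this proves (iii). ∎

**Example 5.1.** Theorem 5.1 applies to the positive cone of every separable Banach lattice. In finite dimensions (K1) holds. Otherwise take a normalized sequence of disjoint positive functionals $f_n$. It has no norm convergent subsequence. Along an ABV subsequence, disjointness gives
$$\Big\|\sum_{j=1}^{2m}f_{n_j}\Big\|=\Big\|\sum_{j=1}^m(f_{n_{2j}}-f_{n_{2j-1}})\Big\|\le A\qquad(2m\le n_1).$$
Being weakly Cauchy, that subsequence is weakly null. So (K2) holds.

In $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, norm bounded decreasing sequences converge. Successive approximate minimization of $f_+$ on the sections $C\cap(y-\mathcal K)$ then shows that every $C\in\mathcal C$ has (DP). A typical $C$ therefore has (CP), although the cone has empty interior. By formula (11) of Bednarczuk (2002a), it also has the weak containment property with respect to every standard base of $\mathcal K^*$.

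## 6. Cones for which containment is exceptional

**Theorem 6.1.** *Let $(f_n)_{n\ge1}$ be an ABV sequence in $Y^*$ that does not converge weakly, and let $f_0$ be its weak\* limit. Let $H\subset Y^*$ be norm compact with $f_0\in H$. Suppose that $T=H\cup\{f_n\mid n\ge1\}$ separates points of $Y$, and that for some $e\in Y$,*
$$\|f\|\le1,\qquad f(e)=1\qquad(f\in T).$$
*Then $\mathcal K=\{y\mid f(y)\ge0\text{ for all }f\in T\}$ is a solid cone. For this cone, a typical $C\in\mathcal C$ fails (CP), and $Min$ is not upper Hausdorff semicontinuous at $C$.*

*Proof.* The cone is pointed and contains $e+B$. Put $g_n=f_0-f_n$, and let $A$ be as in (6).

Let $\Theta$ be the norm closed convex hull of $T$. It is the convex hull of the norm compact set $\operatorname{cl}\operatorname{conv}H$ and the weak\* compact set
$$\Big\{f_0-\sum t_ng_n\ \Big|\ t_n\ge0,\ \sum t_n\le1\Big\}.$$
Thus $\Theta$ is weak\* compact, and by the bipolar theorem it is a base of $\mathcal K^*$. Its elements satisfy $1/\|e\|\le\|f\|\le1$.

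*Step 1: a dense open family.* Put
$$\alpha_N(C)=\sup\{\inf_Cf\mid f\in\operatorname{conv}\{f_n\mid n\ge N\}\}.$$
For $\lambda>0$, let $\mathcal G(N,\lambda)$ be the open family of bodies with $\alpha_N(C)<\inf_Cf_0-\lambda$. We show that the union of these families is dense.

The sequence $(g_n)$ is weakly Cauchy and not weakly null. So, for large $N$, the convex combinations of $\{g_n\mid n\ge N\}$ are bounded away from zero in norm. They vanish at $e$, so their restrictions to $\ker f_0$ have norms at least some $a>0$.

Given a body $C$ and $\gamma>0$, put $C'=\operatorname{cl}(C+\gamma(B\cap\ker f_0))$. Choose $x\in C$ with $f_0(x)\le\inf_Cf_0+a\gamma/4$. Increase $N$ until $|g_n(x)|\le a\gamma/4$ for $n\ge N$. Then $\alpha_N(C')\le\inf_{C'}f_0-a\gamma/2$, which proves density.

Fix $N$ and $\lambda$, and put
$$\varepsilon=\frac{\lambda}{128(1+A)}.$$
We shall prove that, for every $s'>0$, each member of $\mathcal G(N,\lambda)$ is a limit of members of $\mathcal O(\varepsilon,s')$. The sets $\mathcal G(N,\lambda)\setminus\mathcal O(\varepsilon,s')$ are then nowhere dense. Letting $N$, $1/\lambda$ and $1/s'$ range over the positive integers, we obtain the theorem from (2) and Proposition 2.1.

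*Step 2: a sequence in a thin slice.* Let $C\in\mathcal G(N,\lambda)$ with $C\subset RB$, let $\alpha=\alpha_N(C)$, and let $s>0$. Choose $f_*\in\operatorname{conv}\{f_n\mid n\ge N\}$ with $\inf_Cf_*>\alpha-s/2$.

For $l\ge N$, separation in a finite-dimensional space gives $z_l\in C$ with $f_n(z_l)<\alpha+1/l$ for $N\le n\le l$. Changing finitely many terms, we may assume that $z_l$ is defined for every $l$ and that
$$f_*(z_l)<\inf_Cf_*+s.\tag{11}$$
Let $z_\infty\in Y^{**}$ be the weak\* limit of $(z_l)$ along a free ultrafilter $\mathcal U$. Then $g_n(z_\infty)>\lambda$ for $n\ge N$, so $\Lambda=\lim_ng_n(z_\infty)\ge\lambda$.

Choose $m$, and then $\xi>0$, so that $\omega=2\xi+2R/m$ satisfies
$$(2m+1)\xi+2\omega\le\min\{s,\lambda/8\}.\tag{12}$$
For each $m$-tuple $\bar n$, put $x_{\bar n}=\frac1m\sum_jz_{n_j}$ and choose $k(\bar n)\ge n_m$ with $|g_{k(\bar n)}(x_{\bar n})|\le\lambda/8$. Define the convex set
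$$S_{\bar n}=\{z\in C\mid g_{k(\bar n)}(z)\ge\lambda/4\}.$$

*Step 3: one such set almost dominates a whole ball.* We claim that for some $\bar n$,
$$\inf_{S_{\bar n}}f\le f(y)+s\quad\text{for all }f\in\Theta\text{ and }y\in C\cap(x_{\bar n}+4\varepsilon B).\tag{13}$$
Suppose not, and choose a violating point $y(\bar n)$ for every $\bar n$. By backward induction, define $y(n_1,\dots,n_j)\in Y^{**}$ as the weak\* limit of $y(n_1,\dots,n_j,n)$ along $\mathcal U$. All these points lie in the weak\* closure of $C$.

Choose successively
$$2m\le p_0<n_1<p_1<\dots<n_m<p_m$$
so that, with $y^j=y(n_1,\dots,n_j)$, the following hold.

- (a) $|g_n(z_\infty)-\Lambda|\le\xi$ for $n\ge p_0$, and $|g_n(z_{n_j})|\le\xi$ for $j\ge1$ and $n\ge p_j$.
- (b) $|g_n(y^j)-g_{n'}(y^j)|\le\xi$ for $j\ge0$ and $n,n'\ge p_j$.
- (c) $|h(z_{n_j}-z_\infty)|\le\xi$ and $|h(y^j-y^{j-1})|\le\xi$ for $j\ge1$ and $h\in H\cup\{g_n\mid n\le p_{j-1}\}$.

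Condition (b) can be met because $(g_n)$ is weakly Cauchy. Condition (c) can be met because bounded weak\* convergence is uniform on norm compact sets.

Write $x=x_{\bar n}$, $y=y^m$ and $v=y-x$. Let $j(n)$ be the least $j$ with $n\le p_j$, and put $j(n)=m$ if $n>p_m$. In the average defining $g_n(x)$, the terms before position $j(n)$ are within $\xi$ of $0$. Those after it are within $2\xi$ of $\Lambda$. Therefore
$$|g_n(x)-\Lambda(1-j(n)/m)|\le\omega\qquad(n\ge p_0).\tag{14}$$

An argument of the rising sun type now gives $j<m/2$ such that
$$g_n(y)\le g_{p_j}(y)+2\omega\qquad(n>p_j).\tag{15}$$
Indeed, otherwise start with $j_0=0$. As long as $j_l<m/2$, choose $q_l>p_{j_l}$ violating (15) for $j=j_l$, and put $j_{l+1}=j(q_l)>j_l$. By (14),
$$g_{q_l}(v)-g_{p_{j_l}}(v)>\Lambda(j_{l+1}-j_l)/m.$$
The indices $p_{j_0}<q_0\le p_{j_1}<q_1\le\cdots$ number at most $2m$, and all are at least $2m$. Summing and using (6) gives $\Lambda/2<A\|v\|\le4A\varepsilon$, which is false. This proves (15).

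By (c), $|h(y-y^j)|\le m\xi$ for $h\in H\cup\{g_n\mid n\le p_j\}$. For $n>p_j$, (15) and (b) then give
$$g_n(y)\le g_n(y^j)+(m+1)\xi+2\omega.$$
Since $f_n=f_0-g_n$, it follows from (12) that
$$f(y^j)\le f(y)+s\tag{16}$$
for all $f\in T$. By norm continuity, (16) holds for all $f\in\Theta$.

Moreover, $k=k(\bar n)\ge p_j$. By (b), (c), (14) and (12),
$$g_k(y^j)\ge\Lambda/2-\omega-8\varepsilon-(m+1)\xi>\lambda/4.$$
Thus $y^j$ belongs to the weak\* closure of $S_{\bar n}$. Now (16) contradicts the choice of $y(\bar n)$, and (13) is proved.

*Step 4: the perturbation.* Fix $\bar n$ satisfying (13), and write $x,k,S$ for the associated objects. Put $L=128R/\lambda$, assume that $Ls\|e\|\le\varepsilon$, and let
$$C'=\operatorname{cl}\operatorname{conv}\big(C\cup(S-Lse)\big).$$
Then $d_H(C,C')\le Ls\|e\|$. By (11), $\Delta_{C'}(x)\le(1+L)s\|e\|$.

Consider $y'=(1-t)w+t(z-Lse)$, where $w\in C$, $z\in S$, $0\le t\le1$ and $\|y'-x\|<3\varepsilon$. The point $y=(1-t)w+tz$ lies in $C\cap(x+4\varepsilon B)$, so $g_k(y)\le3\lambda/16$. Hence
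$$\lambda/16\le g_k(z-y)\le4R(1-t),$$
and $(1-t)L\ge2$. By (13), every $f\in\Theta$ satisfies
$$f(y')-\inf_{C'}f\ge f(y)-\inf_Sf+(1-t)Ls\ge s.$$
By continuity, $\Delta_{C'}\ge s$ on $C'\cap(x+2\varepsilon B)$. Thus $C'\in\mathcal O(\varepsilon,s')$ once $s$ is small enough. As $s\to0$, these sets converge to $C$, as required in Step 1. ∎

**Theorem 6.2.** *For a separable Banach space $Y$ the following are equivalent:*

*(i) every ABV sequence in $Y^*$ converges weakly;*

*(ii) for every cone, $Min$ is upper Hausdorff semicontinuous at a typical $C\in\mathcal C$;*

*(iii) for every solid cone, a typical $C\in\mathcal C$ has (CP);*

*(iv) for every solid cone, the sets with (CP) form a nonmeagre subset of $\mathcal C$.*

*Proof.* Under (i), every cone satisfies (K1) or (K2), so Theorem 5.1 gives (ii). Proposition 2.1 shows that (ii) implies (iii). Baire's theorem shows that (iii) implies (iv).

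Suppose that (i) fails. Subtracting a weak\* limit, we obtain a weak\* null ABV sequence $(h_n)$ that is not weakly null. Choose $e\in Y$ and $f_0\in Y^*$ with $f_0(e)=1$, and put
$$f_n=f_0-h_n+h_n(e)f_0.$$
This sequence is ABV, takes the value $1$ at $e$, and converges to $f_0$ weak\* but not weakly.

Choose functionals $\varphi_k$ of norm at most one that vanish at $e$ and separate the points of $\ker f_0$. Put $H=\{f_0\}\cup\{f_0+2^{-k}\varphi_k\mid k\ge1\}$. Divide all the functionals by a large constant and multiply $e$ by that constant. Theorem 6.1 then applies, so (iv) fails. ∎

**Corollary 6.1.** *The conditions of Theorem 6.2 hold if $Y^*$ is weakly sequentially complete. In particular, they hold for separable reflexive spaces, for $c_0$, and for the continuous functions on a compact metric space. They fail if $Y$ contains a complemented copy of $\ell^1$. For a separable Banach lattice, they hold if and only if there is no such copy.*

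*Proof.* ABV sequences are weakly Cauchy, which gives the first assertion. The space $Y$ contains a complemented copy of $\ell^1$ if and only if $Y^*$ contains a copy of $c_0$ (Lindenstrauss and Tzafriri, 1977, Proposition 2.e.8). The summing basis of such a copy violates (i). Finally, a Banach lattice containing no copy of $c_0$ is weakly sequentially complete (Lindenstrauss and Tzafriri, 1979, Theorem 1.c.4). Apply this to $Y^*$. ∎

**Example 6.1.** In $Y=\ell^1$, consider
$$\mathcal K=\{y\mid y_1+\dots+y_n\ge0\text{ for all }n\}.$$
Theorem 6.1 applies to the partial sum functionals, with $e=(1,0,\dots)$ and $H=\{f_0\}$. Sets with a linear rate of containment are dense, yet a typical set fails (CP). For the usual positive cone of the same space, a typical set has (CP), by Example 5.1.

**Example 6.2.** The lattice assumption in Corollary 6.1 cannot be dropped. Let $Y$ be the following James-type version of Schreier's space: the completion of the finitely supported sequences under the norm
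$$\|y\|=\sup_n|y_n|+\sup_{m\le n_1<\dots<n_m}\sum_{j<m}|y_{n_{j+1}}-y_{n_j}|.$$
The coordinate functionals are ABV and weak\* null. They are not weakly null, since the indicators of initial intervals have norm at most $2$. So the conditions of Theorem 6.2 fail.

The norm is a supremum of functionals with bounded integer coefficients, supported on sets $\{n\}\cup F$ with $|F|\le\min F$. Weak\* limits of such functionals have the same form. Thus $Y$ embeds in the space of continuous functions on a countable compact set, and so contains no copy of $\ell^1$. The example also shows that the conditions of Theorem 6.2 do not pass to subspaces.
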